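# A SUPERLINEARLY CONVERGENT HYBRID ALGORITHM FOR $C^2$ NONLINEAR PROGRAMS UNDER MFCQ AND THE POLYAK–ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A hybrid algorithm with arbitrary initial point is given for inequality constrained problems with $C^2$ data that satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ), extended to infeasible points. An iteration uses gradients at two points, at most two convex quadratic programs and at most two singular value decompositions. If the iterates have an accumulation point, they become feasible after finitely many steps, and the objective decreases from then on. If the Polyak–Łojasiewicz inequality holds at that point, the whole sequence converges to it one-step superlinearly. The solution need not be isolated and the multipliers need not be unique. Neither strict complementarity nor a Dennis–Moré condition is assumed. With exact, locally Lipschitz Hessians the rate is quadratic. For $C^2$ data the Łojasiewicz exponent $1/2$ is best possible among deterministic methods with boundedly many evaluations per iteration.

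## 1. Introduction.

We study the problem
$$
(\mathrm{NIO})\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\ \ i\in I:=\{1,\dots,m\},
$$
with smooth functions on $\mathbb R^n$. Write $\Theta$ for the feasible set, $g_i:=\nabla f_i$, and $\mathcal L(x,\lambda):=f_0(x)+\sum_{i\in I}\lambda_if_i(x)$. A pair $(y,\lambda)$ is called *complementary* if $y\in\Theta$, $\lambda\ge0$ and $\lambda_if_i(y)=0$ for all $i\in I$.

Strongly sub-feasible methods [11] start anywhere and never violate a constraint once it is satisfied. Building on them, Guo, Shan and Yan [9] combine a quadratic programming (QP) subproblem with systems of linear equations on a working set. Their main result [9, Theorem 4.8] is one-step superlinear convergence for $C^2$ data. It assumes linear independence of the active gradients, quasi-regularity of the limiting KKT pair, and uniformly positive definite matrices satisfying a Dennis–Moré condition. Quasi-regularity makes the KKT pair isolated, and the Dennis–Moré condition is imposed on the run rather than derived.

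Other methods need less regularity. Bonnans [4] uses a unique multiplier and second-order sufficiency. Stabilized sequential quadratic programming needs only second-order sufficiency at the multiplier near which it starts [8]; see [22] for recent results on primal rates. Anitescu [3] assumes MFCQ and quadratic growth, and solves possibly nonconvex quadratically constrained subproblems. All of these results concern strict local minimizers.

At nonisolated solutions, fast convergence is known under error bounds for systems of equations, generalized equations and regularized problems [6, 12]. Applied to the KKT system of (NIO), such methods need a primal-dual error bound and do not preserve feasibility. Without constraints, the Polyak–Łojasiewicz (PL) inequality and a Lipschitz Hessian suffice for cubic regularization [18, 21]. With nonconvex constraints, the feasible higher-order method of Nabou and Necoara [16] is shown to converge sublinearly or linearly under the Kurdyka–Łojasiewicz property.

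In this paper the only local hypothesis is the constrained PL inequality
$$
f_0(y)-f_0(x^*)\le\kappa\|\nabla_x\mathcal L(y,\lambda)\|^2\quad\text{for all complementary }(y,\lambda)\text{ with }y\text{ near }x^*. \tag{1}
$$
Under MFCQ, (1) says that $f_0$ plus the indicator function of $\Theta$ has Łojasiewicz exponent $1/2$ at $x^*$. This is the usual hypothesis for *linear* convergence of first-order methods [14]. For $C^2$ data and under the extended MFCQ (Assumption 1), we prove the following for a new algorithm.

- If (1) holds at an accumulation point, convergence is one-step superlinear, with eventually feasible and monotone iterates (Theorem 4.7). Only first derivatives are evaluated. Quasi-regularity and quadratic growth each imply (1), so the problems treated in [9] are included.
- Even without (1), if there is an accumulation point and the objective values converge Q-linearly, then the values and the iterates converge Q-superlinearly (Theorem 4.7).
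- For any Łojasiewicz exponent above $1/2$, no deterministic method with boundedly many evaluations per iteration is superlinearly convergent on all $C^2$ problems (Theorem 5.1).

To our knowledge, superlinear convergence for (NIO) under MFCQ and (1) alone has not been published before. The proof uses no description of the solution set. Instead, a waiting rule ensures that whenever a Newton-type step is rejected, the distance to *the limit of the sequence itself* is bounded by a fixed multiple of the residual. That limit then plays the role of an isolated solution.

Section 2 describes the algorithm. Sections 3 and 4 treat global convergence and the rate. Section 5 gives an example and the lower bound, and Section 6 concludes.

Following [9], put $\Upsilon(x):=\max\{0,f_i(x),\,i\in I\}$, $I^-(x):=\{i\in I:f_i(x)\le0\}$, $I^+(x):=I\setminus I^-(x)$, and
$$
\bar f_i(x):=\begin{cases}f_i(x),& i\in I^-(x),\\ f_i(x)-\Upsilon(x),& i\in I^+(x),\end{cases}\qquad I(x):=\{i\in I:\bar f_i(x)=0\}.
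$$
We also set $\bar f_0:=-\sqrt{\Upsilon}$ and $f_J:=(f_i)_{i\in J}$. Identity matrices are denoted by $E$. The matrix $[M]_\tau$ is obtained from $M$ by replacing all singular values $\le\tau$ by zero, and $\dagger$ denotes the Moore–Penrose inverse.

## 2. Description of algorithm.

The following is assumed throughout.

**Assumption 1.** The functions $f_0,\dots,f_m$ are twice continuously differentiable. For each $x\in\mathbb R^n$, no nontrivial nonnegative combination of the vectors $g_i(x)$, $i\in I(x)$, vanishes.

At feasible points this is MFCQ. In [9] the same vectors are required to be linearly independent.

The basic direction comes from the convex QP
$$
\min_{d,\zeta}\ \zeta+\tfrac12\|d\|^2\quad\text{s.t.}\quad \bar f_i(x)+g_i(x)^Td\le\zeta,\quad i\in\{0\}\cup I. \tag{2}
$$
Denote its optimal value by $-v(x)$. By duality,
$$
v(x)=\min\Big\{\tfrac12\Big\|\sum_{i=0}^m u_ig_i(x)\Big\|^2+\sum_{i=0}^m u_i|\bar f_i(x)|\ :\ u\ge0,\ \sum_{i=0}^m u_i=1\Big\}. \tag{3}
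$$
The optimal direction is $d=-\sum_i u_ig_i(x)$ for any minimizer $u$ in (3). In particular, $\|d\|^2\le2v(x)$. The function $v$ is continuous on $\Theta$ and vanishes at KKT points.

**Algorithm 1**

*Parameters:* a sequence $\gamma_0,\gamma_1,\dots$ of positive integers in which every positive integer occurs infinitely often, such as $1,1,2,1,2,3,\dots$

*Data:* $x^0\in\mathbb R^n$ and arbitrary $n\times n$ matrices $B_0,\dots,B_m$. Set $k=\bar k=\nu=0$ and $\Gamma=\gamma_0$.

**Step 1.** Solve (2) at $x^k$ to get the direction $d_0^k$ and $v_k:=v(x^k)$. If $v_k=0$, stop. Otherwise put $r_k:=v_k^{1/2}$ and $\tau_k:=v_k^{1/4}$.

**Step 2.** Let $l:=1+(k\bmod n)$ and let $a_l$ be the $l$th coordinate vector. For $i=0,\dots,m$, replace column $l$ of $B_i$ by
$$
\big(g_i(x^k+r_ka_l)-g_i(x^k)\big)/r_k .
$$
Call the resulting matrices $B_i^k$. (In the *exact variant*, take $B_i^k:=\nabla^2f_i(x^k)$ instead.)

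**Step 3.** Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$
\begin{cases}
f_0(x^k+td_0^k)\le f_0(x^k)+t\sqrt{\Upsilon(x^k)}-tv_k,\\
f_i(x^k+td_0^k)\le\Upsilon(x^k)-tv_k,& i\in I^+(x^k),\\
f_i(x^k+td_0^k)\le0,& i\in I^-(x^k).
\end{cases} \tag{4}
$$
If $\Upsilon(x^k)>0$ or $k<\bar k$, go to Step 7.

**Step 4.** Form the working set $I_k:=\{i\in I:f_i(x^k)\ge-\tau_k\}$ and compute
$$
N_k:=(g_i(x^k),\,i\in I_k),\quad Z_k:=[N_k]_{\tau_k}^\dagger,\quad P_k:=E-N_kZ_k,\quad d_1^k:=-Z_k^Tf_{I_k}(x^k).
$$
For $j\in\{0\}\cup I_k$ put
$$
w_j^k:=Z_kg_j(x^k),\qquad Q_j^k:=B_j^k-\sum_{i\in I_k}(w_j^k)_iB_i^k .
$$
Stack the matrices $P_kQ_j^kP_k$ vertically into $T_k$, and stack the vectors $P_k(g_j(x^k)+Q_j^kd_1^k)$ into $b^k$. Let $p^k$ solve
$$
\min\ \|p\|^2\quad\text{s.t.}\quad g_i(x^k)^Tp\le-1,\quad i\in I_k. \tag{5}
$$
If (5) is infeasible, or if $T_k$ has a singular value in $(1/\Gamma,3/\Gamma)$, go to Step 6.

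**Step 5.** Compute
$$
y^k:=x^k+d_1^k-[T_k]_{2/\Gamma}^\dagger b^k,\qquad \hat y^k:=y^k-Z_k^Tf_{I_k}(y^k),\qquad \hat x^k:=\hat y^k+2\Upsilon(\hat y^k)p^k. \tag{6}
$$
If
$$
\hat x^k\in\Theta,\qquad \|\hat x^k-x^k\|\le\min\{\Gamma r_k,\tau_k\},\qquad f_0(\hat x^k)\le f_0(x^k)-\tfrac12t_kv_k, \tag{7}
$$
set $x^{k+1}:=\hat x^k$, increase $k$ by one and return to Step 1.

**Step 6** (rejection). Set, in this order, $\nu:=\nu+1$, $\Gamma:=\gamma_\nu$ and $\bar k:=k+\Gamma$.

**Step 7.** Set $x^{k+1}:=x^k+t_kd_0^k$, increase $k$ by one and return to Step 1.

We write $\Gamma_k$ for the value of $\Gamma$ at the start of iteration $k$. If $I_k$ is empty, then $P_k=E$ and the terms involving $Z_k$ or $p^k$ vanish.

**Remark 1.** (i) Several ingredients are known. Subproblem (2) is of the phase I–phase II type of [20], with the shifted constraints of [11]. Step 2 follows Polak's cyclic secant update [19]. The working set follows [7], rank identification by singular values appears in [10], and $\hat y^k$ is a second-order correction in the sense of [15].

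(ii) The system $T_kd=-b^k$ linearizes the requirement that the projected gradients of the objective and of *all* working constraints vanish. This is a form of deflation [13]. No choice among the KKT multipliers has to be made, and the system is allowed to remain singular.

(iii) The integer $\Gamma$ is a guess for several unknown constants. A correct guess may be rejected because it is tried too early, so every guess recurs. The wait of $\Gamma$ iterations in Step 6 is used in Theorem 4.6.

(iv) Unlike the method of [9], Algorithm 1 keeps all constraints in (2) and stores one matrix per function.

**Lemma 2.1.** *(i) Let $x^l\to\bar x$ and $v(x^l)\to0$, and let $u^l$ minimize (3) at $x^l$. Then $\liminf u_0^l>0$ and $\bar x$ is a KKT point. In particular, Algorithm 1 stops only at a KKT point.*

*(ii) Step 3 is well defined, and $t_k$ is bounded away from zero for $x^k$ in any fixed compact set.*

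*(iii) $I^-(x^k)\subseteq I^-(x^{k+1})$. If $x^k\in\Theta$, then $x^{k+1}\in\Theta$ and $f_0(x^{k+1})\le f_0(x^k)-\frac12t_kv_k$.*

*Proof.* (i) Let $\bar u$ be an accumulation point of $\{u^l\}$. By (3), $\sum_i\bar u_ig_i(\bar x)=0$. If $i\in I$ and $\bar u_i>0$, then $\bar f_i(x^l)\to0$ along the corresponding subsequence. Hence $f_i(\bar x)\in\{0,\Upsilon(\bar x)\}$, that is, $i\in I(\bar x)$. Assumption 1 now gives $\bar u_0>0$. Since $v(x^l)\ge u_0^l\sqrt{\Upsilon(x^l)}$, the point $\bar x$ is feasible, and $(\bar u_i/\bar u_0)_{i\in I}$ is a KKT multiplier.

(ii) For $x$ in a compact set, the optimal directions $d$ of (2) are bounded. Let $L\ge1$ bound all Hessians on the segments $[x,x+d]$. For $0<t\le1/L$ and $i=0,\dots,m$,
$$
f_i(x+td)\le f_i(x)+t(\zeta-\bar f_i(x))+\tfrac t2\|d\|^2=f_i(x)-t\bar f_i(x)-tv(x).
$$
This implies (4), so $t_k\ge1/(2L)$.

(iii) This follows from (4) and (7). $\square$

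## 3. Global convergence.

In this section and the next, Algorithm 1 is assumed to generate an infinite sequence with an accumulation point $x^*$.

**Lemma 3.1.** *The iterate $x^k$ is feasible for all large $k$.*

*Proof.* Otherwise $\Upsilon_k:=\Upsilon(x^k)>0$ for all $k$, and (4) gives $0<\Upsilon_{k+1}\le\Upsilon_k-t_kv_k$. Along a subsequence converging to $x^*$, Lemma 2.1(ii) yields $v_k\to0$ and $v_k=O(\Upsilon_k)$. Along the same subsequence, Lemma 2.1(i) and (3) yield $\Upsilon_k\to0$ and $\sqrt{\Upsilon_k}=O(v_k)$. Thus $\sqrt{\Upsilon_k}=O(\Upsilon_k)$ with $0<\Upsilon_k\to0$, which is impossible. $\square$

**Theorem 3.2.** *Under Assumption 1, every accumulation point $x^*$ is a KKT point of (NIO), and from some index on $f_0(x^k)$ decreases strictly to $f_0(x^*)$.*

*Proof.* The second claim follows from Lemmas 3.1 and 2.1(iii), and it implies $t_kv_k\to0$. Along a subsequence converging to $x^*$ we get $v_k\to0$ by Lemma 2.1(ii). Now apply Lemma 2.1(i). $\square$

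## 4. Rate of convergence.

From now on $k$ is so large that $x^k\in\Theta$. Put
$$
z^k:=x^k-x^*,\qquad e_k:=\|z^k\|,\qquad \delta_k:=f_0(x^k)-f_0(x^*).
$$
By Theorem 3.2, $\delta_k>0$, and therefore $e_k>0$.

**Assumption 2.** Inequality (1) holds at $x^*$ for some $\kappa>0$.

The first lemma does not use this assumption.

**Lemma 4.1.** *There are a closed ball $U$ centred at $x^*$ and constants $t_*,C_1>0$ such that*
$$
\delta_k\ge\delta_k-\delta_{k+1}\ge\tfrac12t_*v_k\quad\text{and}\quad t_k\ge t_*\qquad\text{if }x^k\in U, \tag{8}
$$
$$
f_0(x)-f_0(y)\le C_1\big(v(x)+\|y-x\|^2\big)\qquad\text{for all }x,y\in\Theta\cap U. \tag{9}
$$

*Proof.* Lemma 2.1(ii) and (iii) give (8). Since $v$ is continuous on $\Theta$ and $v(x^*)=0$, Lemma 2.1(i) lets us choose $U$ so that the minimizers $u$ of (3) at points $x\in\Theta\cap U$ have $u_0$ bounded away from zero. Let $L$ bound the Hessians on $U$, and let $d=-\sum_iu_ig_i(x)$. Since $f_i(y)\le0$ for $i\in I$,
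$$
\begin{aligned}
u_0\big(f_0(x)-f_0(y)\big)&\le\sum_{i=0}^mu_i\big(f_i(x)-f_i(y)\big)+\sum_{i\in I}u_i|f_i(x)|\\
&\le\|d\|\,\|y-x\|+\tfrac L2\|y-x\|^2+\sum_{i\in I}u_i|f_i(x)|\\
&\le v(x)+\tfrac{L+1}2\|y-x\|^2 .
\end{aligned}
$$
This proves (9). $\square$

We next compare Assumption 2 with the customary hypotheses. The error bounds behind cases (i) and (ii) below are known [2, 5, 7], and we include a short proof.

**Proposition 4.2.** *Under Assumption 1, each of the following implies Assumption 2.*

*(i) (Quasi-regularity, as in [9].) For a KKT multiplier $\lambda^*$ and every $J$ with $\{i:\lambda_i^*>0\}\subseteq J\subseteq I(x^*)$, the matrix*
$$
M(J):=\begin{pmatrix}\nabla_{xx}^2\mathcal L(x^*,\lambda^*)&G_J\\ G_J^T&0\end{pmatrix},\qquad G_J:=(g_i(x^*),\,i\in J),
$$
*is nonsingular.*

*(ii) (Quadratic growth.) For some $c>0$, $f_0(y)-f_0(x^*)\ge c\|y-x^*\|^2$ for feasible $y$ near $x^*$.*

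*(iii) The functions $f_0,\dots,f_m$ are convex, and for some $c>0$, $f_0(y)-f_0(x^*)\ge c\operatorname{dist}(y,X^*)^2$ for feasible $y$ near $x^*$, where $X^*$ is the solution set.*

*Proof.* In cases (i) and (ii) we claim that $\|y-x^*\|=O(\|\nabla_x\mathcal L(y,\lambda)\|)$ for complementary pairs with $y$ near $x^*$. This suffices: (3) gives $v(y)\le\frac12\|\nabla_x\mathcal L(y,\lambda)\|^2$, so (1) follows from (9).

If the claim fails, there are complementary pairs $(y^l,\lambda^l)$ with $0<s_l:=\|y^l-x^*\|\to0$ and $\nabla_x\mathcal L(y^l,\lambda^l)=o(s_l)$. By MFCQ, $\{\lambda^l\}$ is bounded. Pass to a subsequence on which $\lambda^l\to\bar\lambda$, $(y^l-x^*)/s_l\to w$, and $I(y^l)=J\subseteq I(x^*)$ is constant. Then $\bar\lambda$ is a KKT multiplier supported in $J$, and $G_J^Tw=0$. With $H:=\nabla^2_{xx}\mathcal L(x^*,\bar\lambda)$,
$$
\nabla_x\mathcal L(y^l,\lambda^l)=G_J(\lambda^l-\bar\lambda)_J+s_lHw+o(s_l).
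$$
Hence $Hw\in\operatorname{range}G_J$.

In case (i), nonsingularity of $M(I(x^*))$ makes the multiplier unique, so $\bar\lambda=\lambda^*$. Then $M(J)$ is singular, a contradiction. In case (ii), $w^THw=0$, so
$$
f_0(y^l)-f_0(x^*)=\mathcal L(y^l,\bar\lambda)-\mathcal L(x^*,\bar\lambda)=o(s_l^2),
$$
again a contradiction.

In case (iii), convexity of $\mathcal L(\cdot,\lambda)$ gives $f_0(y)-f_0(x^*)\le\|\nabla_x\mathcal L(y,\lambda)\|\operatorname{dist}(y,X^*)$. Thus (1) holds with $\kappa=1/c$. $\square$

The remaining analysis uses Assumption 2 only through the following property of the iterates.

> **(L)** There are $q\in(0,1)$ and $\rho>0$ such that $\delta_{k+1}\le q\delta_k$ for all large $k$ with $e_k\le\rho$.

**Lemma 4.3.** *Assumption 2 implies (L).*

*Proof.* We use a standard proximal argument. For feasible $x$ near $x^*$, let $y$ minimize $f_0(\cdot)+2C_1\|\cdot-x\|^2$ over $\Theta\cap U$. By (9),
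$$
2C_1\|y-x\|^2\le f_0(x)-f_0(y)\le C_1\big(v(x)+\|y-x\|^2\big),
$$
so $\|y-x\|^2\le v(x)$. Hence $y$ is interior to $U$ when $x$ is close to $x^*$. By MFCQ there is a complementary pair $(y,\lambda)$ with $\nabla_x\mathcal L(y,\lambda)=-4C_1(y-x)$. Adding (9) and (1) gives
$$
f_0(x)-f_0(x^*)\le(2C_1+16\kappa C_1^2)\,v(x).
$$
Together with (8), this proves (L). $\square$

**Theorem 4.4.** *If (L) holds, then $x^k\to x^*$ R-linearly, $\delta_{k+1}\le q\delta_k$ for all large $k$, $r_k\to0$, and $B_i^k\to\nabla^2f_i(x^*)$ for $i=0,\dots,m$.*

*Proof.* This is the usual finite-length argument; compare [1]. Shrink $\rho$ so that the $\rho$-ball about $x^*$ lies in $U$. For large $k$ with $e_k\le\rho$, (8) gives $v_k\le2\delta_k/t_*\le1$. By (7) and $\|d_0^k\|\le\sqrt2\,r_k$, there is a constant $C$ with
$$
\|x^{k+1}-x^k\|\le\sqrt2\,\tau_k\le C\delta_k^{1/4}.
$$
Since $x^*$ is an accumulation point, some large $k$ satisfies $e_k+C\delta_k^{1/4}/(1-q^{1/4})\le\rho$. By induction, all later iterates stay in the $\rho$-ball, and the step lengths are bounded by a geometric sequence. So $\{x^k\}$ converges R-linearly, necessarily to $x^*$, and $r_k\to0$.

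Each column of $B_i^k$ is a difference quotient formed within the last $n$ iterations. Continuity of the Hessians therefore gives the last claim, which is immediate for the exact variant. $\square$

We now analyse the trial point (6). Let $A:=I(x^*)$ and $N_*:=(g_i(x^*),\,i\in A)$. Define the orthogonal projectors $P_*:=E-N_*N_*^\dagger$ and $\Pi_*:=N_*^\dagger N_*$. For $j\in\{0\}\cup A$ put
$$
w_j^*:=N_*^\dagger g_j(x^*),\qquad \ell_j:=f_j-(w_j^*)^Tf_A,\qquad Q_j^*:=\nabla^2\ell_j(x^*).
$$
Since $x^*$ is a KKT point, all these $g_j(x^*)$ lie in the range of $N_*$. Also, $w_j^*$ is column $j$ of $\Pi_*$ when $j\in A$. Therefore
$$
\nabla\ell_j(x^*)=0\quad(j\in\{0\}\cup A),\qquad (\ell_j)_{j\in A}=(E-\Pi_*)f_A. \tag{10}
$$
Stack the matrices $P_*Q_j^*P_*$ into $T_*$, and set
$$
\varepsilon_k:=e_k+\max_i\|B_i^k-\nabla^2f_i(x^*)\|+\max_i\max_{\|x-x^*\|\le e_k}\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\| .
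$$
Under (L), Theorem 4.4 gives $\varepsilon_k\to0$.

For fixed $\tau>0$, the map $M\mapsto[M]_\tau^\dagger$ is Lipschitz near any matrix that does not have $\tau$ as a singular value. Indeed, it equals $\phi(M^TM)M^T$, where $\phi(s)=1/s$ for $s>\tau^2$ and $\phi(s)=0$ otherwise, and $\phi$ is analytic near the spectrum.

**Lemma 4.5.** *Suppose (L) holds. Let $K$ be an infinite set of iterations that enter Step 4, with $e_k=O(r_k)$ on $K$. The following hold for large $k\in K$.*

*(i) $I_k=A$, problem (5) is solvable, $p^k=O(1)$, and*
$$
T_k=T_*+O(\varepsilon_k),\qquad b^k=T_*z^k+O(\varepsilon_ke_k).
$$

*(ii) Suppose also that $\Gamma_k=\Gamma$ is constant on $K$ and that $2/\Gamma$ is not a singular value of $T_*$. Then the point $\hat x^k$ defined by (6) is feasible, and*
$$
\hat x^k-x^*=Sz^k+O(\varepsilon_ke_k) \tag{11}
$$
*for a fixed orthogonal projector $S$. If all nonzero singular values of $T_*$ exceed $2/\Gamma$, then $T_*S=0$.*

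*(iii) If, in the setting of (ii), $T_*Sz^k=o(e_k)$, then $f_0(\hat x^k)-f_0(x^*)=o(e_k^2)$.*

*Proof.* (i) We have $\tau_k\to0$ and $e_k=O(\tau_k^2)$. Since $f_A(x^k)=O(e_k)$, it follows that $I_k=A$. By MFCQ, some $\bar p$ satisfies $g_i(x^*)^T\bar p\le-2$ for all $i\in A$. This vector is feasible in (5) for large $k$, so $\|p^k\|\le\|\bar p\|$.

The singular values of $N_k$ differ from those of $N_*$ by $O(e_k)=o(\tau_k)$. Truncation at $\tau_k$ therefore eventually coincides with truncation at a fixed positive level below all nonzero singular values of $N_*$. Hence, with the orthogonal projector $\Pi_k:=Z_kN_k$,
$$
Z_k-N_*^\dagger,\quad P_k-P_*,\quad \Pi_k-\Pi_*,\quad w_j^k-w_j^*\quad\text{are all }O(e_k).
$$
It follows that $Q_j^k=Q_j^*+O(\varepsilon_k)$ and $T_k=T_*+O(\varepsilon_k)$. From $f_A(x^k)=N_*^Tz^k+O(e_k^2)$ we obtain
$$
d_1^k=-(E-P_*)z^k+O(e_k^2). \tag{12}
$$

The identity $Z_kN_kZ_k=Z_k$ gives $P_kN_kw_j^k=0$, and $P_*N_*=0$ gives $P_kN_k=O(e_k)$. Using (10),
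$$
P_kg_j(x^k)=P_k\nabla\ell_j(x^k)+P_kN_k(w_j^*-w_j^k)=P_*Q_j^*z^k+O(\varepsilon_ke_k).
$$
Adding $P_kQ_j^kd_1^k$ and using (12) yields the formula for $b^k$.

(ii) The matrix $R:=[T_*]_{2/\Gamma}^\dagger T_*$ is the orthogonal projector onto the span of the retained right singular vectors of $T_*$. Since $T_*=T_*P_*$, its range lies in that of $P_*$. Thus $S:=P_*-R$ is an orthogonal projector with $N_*^TS=0$. If every nonzero singular value is retained, then $T_*R=T_*$, so $T_*S=0$. By (i) and (12),
$$
y^k-x^*=z^k-(E-P_*)z^k-Rz^k+O(\varepsilon_ke_k)=Sz^k+O(\varepsilon_ke_k).
$$
Because $N_*^TS=0$, the quantities $f_A(y^k)$, $\hat y^k-y^k$ and $f_A(\hat y^k)$ are, in turn, $O(\varepsilon_ke_k)$. Constraints outside $A$ hold strictly near $x^*$, so $\Upsilon(\hat y^k)\le\|f_A(\hat y^k)\|$. This proves (11).

For $i\in A$, the mean value theorem gives
$$
f_i(\hat x^k)\le\Upsilon(\hat y^k)+2\Upsilon(\hat y^k)\big(g_i(x^k)^Tp^k+O(e_k)\big)\le0 .
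$$
Hence $\hat x^k$ is feasible.

(iii) We have $\hat y^k-x^*=Sz^k+o(e_k)$ and $P_*S=S$. By (10) and Taylor's formula, for $j\in\{0\}\cup A$,
$$
\ell_j(\hat y^k)-\ell_j(x^*)=\tfrac12(Sz^k)^TP_*Q_j^*P_*Sz^k+o(e_k^2)=o(e_k^2). \tag{13}
$$
The equations with $j\in A$ say that $(E-\Pi_*)f_A(\hat y^k)=o(e_k^2)$. On the other hand,
$$
f_A(\hat y^k)=f_A(y^k)+N_k^T(\hat y^k-y^k)+O(e_k\|\hat y^k-y^k\|)=(E-\Pi_k)f_A(y^k)+o(e_k^2),
$$
so $\Pi_kf_A(\hat y^k)=o(e_k^2)$. Adding these two estimates and using $E-\Pi_*+\Pi_k\to E$, we get $f_A(\hat y^k)=o(e_k^2)$.

Equation (13) with $j=0$ now gives $f_0(\hat y^k)-f_0(x^*)=o(e_k^2)$. Finally, $\hat x^k-\hat y^k=O(\|f_A(\hat y^k)\|)=o(e_k^2)$. $\square$

Part (iii) does not assert that $\hat x^k$ is much closer to $x^*$ than $x^k$ is. It controls only the objective value, which is enough for acceptance.

**Theorem 4.6.** *If (L) holds, Step 6 is executed only finitely often. Consequently, for all large $k$, $\Gamma_k$ is constant and $x^{k+1}=\hat x^k$.*

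*Proof.* Suppose there are infinitely many rejections, and let $k$ be a large index at which one occurs. Then $x^{k+1}=x^k+t_kd_0^k$, and (9) gives
$$
(1-q)\delta_k\le\delta_k-\delta_{k+1}\le3C_1v_k .
$$
By (8), for all $j\ge k$,
$$
r_j\le(2\delta_j/t_*)^{1/2}\le C_2\,q^{(j-k)/2}r_k,\qquad C_2:=\Big(\frac{6C_1}{t_*(1-q)}\Big)^{1/2}.
$$

Suppose the trial point is accepted at an iteration $j>k$, and let $k'\in[k,j)$ be the last rejection before $j$. Step 6 forces $j\ge k'+\Gamma_j$, so $\Gamma_j\le j-k$. Steps of both kinds therefore satisfy $\|x^{j+1}-x^j\|\le(2+j-k)r_j$ for $j\ge k$. Summing,
$$
e_k\le C_0r_k,\qquad C_0:=C_2\sum_{l\ge0}(2+l)q^{l/2}. \tag{14}
$$
The constant $C_0$ depends neither on $k$ nor on $\Gamma_k$.

Fix an integer $\Gamma_*>C_0$ such that all nonzero singular values of $T_*$ exceed $3/\Gamma_*$. Rejection number $\nu+1$ occurs with $\Gamma_k=\gamma_\nu$. Hence the set $K$ of rejection indices with $\Gamma_k=\Gamma_*$ is infinite. By (14), all parts of Lemma 4.5 apply on $K$, with $T_*S=0$.

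For large $k\in K$, problem (5) is solvable, $T_k$ has no singular value in $(1/\Gamma_*,3/\Gamma_*)$, and $\hat x^k$ is feasible. By (11) and (14),
$$
\|\hat x^k-x^k\|\le\|(E-S)z^k\|+o(e_k)\le(1+o(1))C_0r_k\le\Gamma_*r_k\le\tau_k .
$$
Since Step 7 is taken at $k$, (4) and $\delta_{k+1}>0$ give $\delta_k\ge t_kv_k$. Lemma 4.5(iii) and $t_k\ge t_*$ then yield
$$
f_0(\hat x^k)-f_0(x^*)=o(v_k)\le\tfrac12t_kv_k\le\delta_k-\tfrac12t_kv_k .
$$
So every test in Steps 4 and 5 is passed, which contradicts the rejection at $k$. $\square$

We can now prove the main result.

**Theorem 4.7.** *Let Assumption 1 hold, and let Algorithm 1 generate an infinite sequence with an accumulation point $x^*$. Suppose that either*

*(a) Assumption 2 holds at $x^*$, or*

*(b) the values $f_0(x^k)$ converge Q-linearly.*

*Then $x^*$ is a KKT point and $x^k\to x^*$. For all large $k$ the iterates are feasible, the objective decreases, and the full step (6) is taken. Moreover,*
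$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|),\qquad f_0(x^{k+1})-f_0(x^*)=o\big(f_0(x^k)-f_0(x^*)\big).
$$
*If the exact variant is used and the Hessians are Lipschitz near $x^*$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* Property (L) holds in case (a) by Lemma 4.3, and trivially in case (b). In view of Section 3 and Theorems 4.4 and 4.6, only the rates remain to be proved.

Let $\Gamma$ be the final value of $\Gamma_k$. For large $k$, (7) and (9) give $(1-q)\delta_k\le C_1(1+\Gamma^2)v_k$. Together with (8), this implies
$$
e_k\le\Gamma\sum_{j\ge k}r_j=O(\sqrt{\delta_k})=O(r_k). \tag{15}
$$
Thus Lemma 4.5(i) applies to all large $k$, and $T_k\to T_*$. The test in Step 4 is passed for all large $k$, so $2/\Gamma$ is not a singular value of $T_*$. By (11),
$$
z^{k+1}=Sz^k+\eta^k,\qquad \|\eta^k\|\le\beta_ke_k,\qquad \beta_k=O(\varepsilon_k)\to0. \tag{16}
$$

We claim that $Sz^k=o(e_k)$. Otherwise there is $\alpha\in(0,\frac12]$ such that $\|Sz^k\|\ge\alpha e_k$ for infinitely many $k$. For such $k$, (16) gives
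$$
\|Sz^{k+1}\|\ge(1-\beta_k/\alpha)\|Sz^k\|,\qquad e_{k+1}\le(1+\beta_k/\alpha)\|Sz^k\| .
$$
Once $\beta_k\le\alpha/3$, it follows that $\|Sz^{k+1}\|\ge\frac12e_{k+1}\ge\alpha e_{k+1}$. By induction, $\|Sz^k\|\ge\alpha e_k>0$ for all large $k$, and so
$$
\liminf_{k\to\infty}\frac{\|Sz^{k+1}\|}{\|Sz^k\|}\ge1 .
$$
This contradicts the R-linear convergence in Theorem 4.4, and the claim follows.

Now (16) gives $e_{k+1}=o(e_k)$. The claim also verifies the hypothesis of Lemma 4.5(iii). Hence $\delta_{k+1}=o(e_k^2)$, which is $o(\delta_k)$ by (15).

For the exact variant with Lipschitz Hessians, $\varepsilon_k=O(e_k)$, so $\eta^k=O(e_k^2)$. Since $Sz^{j+1}-Sz^j=S\eta^j$ and $z^j\to0$,
$$
\|Sz^k\|\le\sum_{j\ge k}\|\eta^j\|=O\Big(\sum_{j\ge k}e_j^2\Big)=O(e_k^2).
$$
Substituting this in (16) gives $e_{k+1}=O(e_k^2)$. $\square$

**Remark 2.** Near $x^*$ the number of trials in Step 3 is bounded, by (8). The rate is therefore attained with a bounded number of evaluations and subproblems per iteration. By Proposition 4.2(i), the theorem covers the problems of [9, Theorem 4.8] without Assumptions 2 and 4 of that paper. It is a statement about Algorithm 1 above, not about the algorithm of [9].

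## 5. An example and a lower bound.

Assumption 2 allows several degeneracies to occur together. Consider
$$
\min\ x_3\quad\text{s.t.}\quad x_1x_2-x_3\le0,\quad -x_1x_2-x_3\le0,\quad -x_1\le0 .
$$
Assumption 1 holds everywhere. The solution set $\{x:x_3=0,\ x_1x_2=0,\ x_1\ge0\}$ is neither convex nor a manifold at the origin. The multipliers there are $(s,1-s,0)$ with $0\le s\le1$, so they are not unique and none is strictly complementary.

To verify (1), let $(y,\lambda)$ be complementary with $0<y_3\le\frac12$. At most one of the first two constraints is active. If neither is, then $\|\nabla_x\mathcal L\|\ge1$. If one is active, with multiplier $s$, then $|y_1y_2|=y_3$ and the third constraint is inactive. In that case
$$
\|\nabla_x\mathcal L\|^2=s^2(y_1^2+y_2^2)+(1-s)^2\ge2y_3\big(s^2+(1-s)^2\big)\ge y_3 .
$$
So (1) holds with $\kappa=1$ at every solution. Both assumptions are preserved by any $C^2$ diffeomorphism of $\mathbb R^3$, after which the data need not be analytic or have Hölder continuous Hessians.

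Replacing the power $2$ in (1) by $1/\theta$ gives the Łojasiewicz inequality with exponent $\theta$. The next theorem shows that no $\theta>1/2$ suffices for $C^2$ data. Its proof uses the resisting-oracle technique [17].

**Theorem 5.1.** *Let $\theta\in(\frac12,1)$. Consider any deterministic method that generates real points $\xi_1,\xi_2,\dots$, each determined by the values of $f_0,f_0',f_0''$ at the preceding points. There is a strictly convex $f_0\in C^2(\mathbb R)$ with minimizer $x^*$ such that*
$$
f_0(x)-f_0(x^*)\le16\,|f_0'(x)|^{1/\theta}\ \text{ near }x^*,\qquad |\xi_j-x^*|\ge8^{-j}\ \text{ for all }j\ge1 .
$$

*Proof.* Put $p:=\theta/(1-\theta)>1$. Choose a $C^1$ function $H_+$ with positive derivative on $[-1,\frac18]\cup[\frac38,1]$ such that
$$
H_+(\pm1)=\pm1,\quad H_+'(\pm1)=1,\quad H_+(\tfrac38)=-H_+(\tfrac18)=8^{-p},\quad H_+'(\tfrac18)=H_+'(\tfrac38)=8^{1-p},
$$
and whose integrals over the two intervals are $-\frac12$ and $\frac12$. This is possible because the required mean values, $-\frac49$ and $\frac45$, lie strictly between the respective end values. Let $H_-(s):=-H_+(-s)$.

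We construct $h=f_0'$ outside nested intervals $\Omega_j:=(c_j-8^{-j},c_j+8^{-j})$. Start with $c_0=0$ and $h(x)=x$ for $|x|\ge1$. Given $\xi_{j+1}$, choose the sign $+$ if $\xi_{j+1}\le c_j$, and the sign $-$ otherwise. Set
$$
c_{j+1}:=c_j\pm\tfrac14 8^{-j},\qquad h(x):=8^{-jp}H_\pm\big(8^j(x-c_j)\big)\quad\text{for }x\in\Omega_j\setminus\Omega_{j+1}.
$$
Then $\operatorname{dist}(\xi_{j+1},\Omega_{j+1})\ge8^{-(j+1)}$.

Whatever signs are chosen later, $h$ integrates to zero over $\Omega_{j+1}$. Thus $f_0(x):=\int_{-1}^xh$ and its first two derivatives are already determined at $\xi_{j+1}$. This determines $\xi_{j+2}$, and the construction continues.

The intervals shrink to a point $x^*$, which satisfies $|\xi_j-x^*|\ge8^{-j}$ for all $j$. Set $h(x^*):=0$. Values and slopes of $h$ match at all junctions. On $\Omega_j\setminus\Omega_{j+1}$ we have $|h|\le8^{-jp}$ and $|h'|=O(8^{-j(p-1)})$. Hence $h$ is $C^1$ and strictly increasing, with $h'(x^*)=0$.

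On the same set, $|h(x)|\ge8^{-(j+1)p}$ and $|x-x^*|\le2\cdot8^{-j}\le16|h(x)|^{1/p}$. By convexity,
$$
f_0(x)-f_0(x^*)\le|h(x)|\,|x-x^*|\le16|h(x)|^{1+1/p}=16|h(x)|^{1/\theta}.\qquad\square
$$

With the constraint $f_1\equiv-1$, this is an instance of (NIO) that satisfies Assumption 1. Suppose a method uses at most $M$ points per iteration, counting the iterates among them. Then $|x^k-x^*|\ge8^{-M(k+1)}$, so its convergence is not even R-superlinear.

## 6. Conclusions.

For $C^2$ problems satisfying the extended MFCQ, Algorithm 1 keeps the arbitrary starting point, finite entry into the feasible set and one-step superlinear rate of [9], provided the iterates have an accumulation point at which the PL inequality holds. Linear independence, isolatedness of the solution and the Dennis–Moré condition are no longer required. Theorem 5.1 shows that the Łojasiewicz exponent cannot be increased at this level of smoothness. The results are asymptotic and assume exact arithmetic. The numerical behaviour of the algorithm has not been tested.
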